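\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{col}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\tl}{\mathsf t}
\newcommand{\pto}{\overset{P}{\to}}
\newcommand{\dto}{\overset{d}{\to}}

\title[Testing jump-diffusions without ergodicity]{Quasi-Likelihood Ratio Test for Jump-Diffusion Processes without Ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

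\begin{document}

\begin{abstract}
We study estimation and testing of the diffusion, drift and jump parameters of a multidimensional jump-diffusion observed $n$ times with step $h_n$. \citet{NKU} showed that an adaptive quasi-likelihood ratio statistic has a $\chi^2$ limit and gives a consistent test. They assume a stationary ergodic process with moments of all orders, and $nh_n^{1+\delta}\to0$ for some $\delta<1$. We prove the same conclusions for a localized and recentred version of their statistic when the only long-time assumption is that the path does not tend to infinity, and the only sampling assumptions are $h_n\to0$ and $nh_n\to\infty$. Null recurrent processes are covered, with no regular variation condition on their return times. The associated estimator is asymptotically normal after studentization, and in the ergodic setting it retains the rates and covariance of the known efficient estimators. We also show that recurrence cannot be dispensed with, whichever test is used.
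\end{abstract}

\maketitle

\section{Introduction}
On a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},P)$ satisfying the usual conditions, consider the $d$-dimensional equation
\begin{equation}\label{model}
dX_t=b(X_{t-},\beta)dt+a(X_{t-},\alpha)dW_t+\int_Ec(X_{t-},z,\beta)\,\mathsf p(dt,dz),\qquad X_0=x_0 .
\end{equation}
Here $W$ is a standard $(\mathcal F_t)$-Brownian motion, $E=\R^d\setminus\{0\}$, and $\mathsf p$ is an $(\mathcal F_t)$-Poisson random measure with compensator $f_\beta(z)dzdt$, where $0<\int_Ef_\beta(z)dz<\infty$. The $\mathcal F_0$-measurable initial value $x_0$ has an arbitrary law. The parameter $\theta=(\alpha,\beta)$ ranges over a compact convex set $\Theta=\Theta_\alpha\times\Theta_\beta\subset\R^p\times\R^q$, and the true value $\theta_0=(\alpha_0,\beta_0)$ is an interior point. We observe $X$ at the times $t_i=ih_n$, $0\le i\le n$, and suppose throughout that
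\begin{equation}\label{sampling}
h_n\to0,\qquad T_n:=nh_n\to\infty .
\end{equation}

Parametric inference for this model has been developed for ergodic processes. \citet{SY} and \citet{OY} analysed a threshold quasi-likelihood, and \citet{OU} established local asymptotic normality. All three works need $nh_n^2\to0$ or more. \citet{NKU} introduced an adaptive version with several thresholds. Their Theorems 3.2, 4.1 and 4.2 give asymptotic normality of the estimator, the $\chi^2$ limit of the quasi-likelihood ratio, and consistency of the test. They assume stationarity, ergodicity, bounded moments of all orders, a bound on the jump density near the origin, and $nh_n^{1+\delta}\to0$ for some $\delta<1$. For scalar ergodic models, \citet{AG20,AG21} removed the balance condition when only drift and volatility are unknown, and \citet{JS} studied martingale estimating functions. For positive recurrent diffusions without jumps, \citet{Ng} treats the exact maximum likelihood estimator under polynomially decreasing steps.

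Ergodicity excludes some natural null hypotheses. The simplest is the absence of mean reversion in the L\'evy--Ornstein--Uhlenbeck model. In null recurrent models the information is random even in the limit. Limit laws under deterministic normalization are tied to regular variation of the return times \citep{HL}, and the ordinary likelihood ratio need not be asymptotically $\chi^2$. Parametric results are available for scalar diffusions without jumps: see \citet{HK} for continuous records and \citet{JP} for high-frequency data. \citet{PW} treat nonstationary jump-diffusions nonparametrically. \citet{LTG} allow an arbitrary Harris recurrent regressor, but their regression errors are independent of the chain, whereas in \eqref{model} the noise drives the state.

The main result of this paper is that a $\chi^2$ test for \eqref{model} needs no long-time assumption other than
\[
\liminf_{t\to\infty}|X_t|<\infty\quad\text{a.s.},
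\]
and no sampling condition other than \eqref{sampling} (Theorems \ref{thm:null} and \ref{thm:alt}). Stationarity, ergodicity, moments of $X$, the balance condition and the condition on small jumps are all removed. The underlying estimator is asymptotically normal under an observable random normalization, and in the setting of \citet{NKU} its limit law is the same as theirs (Theorem \ref{thm:est}). Under a balance condition weaker than theirs, a fully explicit statistic suffices (Corollaries \ref{col:est} and \ref{col:test}). If recurrence fails, a consistent test need not exist (Proposition \ref{prop:nec}).

The statistic differs from that of \citet{NKU} in two main respects, and both have precedents. First, only transitions that start in a window of the state space are used. Integrable weights were used in this spirit for unit roots by \citet{Ch}, and truncation of the state appears in \citet{LTG}. Second, the quasi-score is recentred by its exact conditional mean, as for martingale estimating functions \citep{BS}. Combining exact moments with a continuous jump filter is due to \citet{AG20,AG21}, and we solve the recentred equation by an iteration of the type used by \citet{Ku}.

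The paper proceeds as follows. Section \ref{sec:ass} lists notation and assumptions. Section \ref{sec:est} concerns the estimator and Section \ref{sec:test} the test. Examples are in Section \ref{sec:ex}, and all proofs are in Section \ref{sec:proof}.

\section{Notation and assumptions}\label{sec:ass}
The following conventions are used.
\begin{enumerate}
\item[1.] $S=aa^\top$ and $\Delta X_i=X_{t_i}-X_{t_{i-1}}$. We often drop the index $n$, and we assume $h\le1\le T$.
\item[2.] $|\cdot|$ is the Euclidean norm of an array, $\B_r=\{x:|x|<r\}$, $E_k$ is the identity matrix of order $k$, and $\mu(f)=\int fd\mu$.
\item[3.] $C$ is a constant that does not depend on $n$, on the state or on the running parameters, and $R(x)=C(1+|x|)^C$. Both may change at each occurrence.
\item[4.] $\E_x^\theta$ is the expectation for \eqref{model} with parameter $\theta$ and $X_0=x$. An omitted parameter is the true one, and $P_t$ is the true transition kernel.
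\end{enumerate}

The bounds in the first three assumptions are uniform in the parameters.
\begin{enumerate}
\item[{\bf[A1]}] There is a Borel function $\zeta\ge1$, with $\sup_\beta\int_E\zeta^rf_\beta\,dz<\infty$ for every $r\ge1$, such that
\begin{gather*}
|a(x,\alpha)-a(x',\alpha)|+|b(x,\beta)-b(x',\beta)|\le C|x-x'|,\\
|c(x,z,\beta)-c(x',z,\beta)|\le\zeta(z)|x-x'|,\qquad |c(x,z,\beta)|\le\zeta(z)(1+|x|).
\end{gather*}
\item[{\bf[A2]}] $\inf_{x,\alpha}\det S(x,\alpha)>0$. The functions $a$ and $b$ are $C^3$ in the parameters, and $|\partial_\alpha^ka|+|\partial_\beta^kb|\le R(x)$ for $0\le k\le3$.
\item[{\bf[A3]}] The image of $f_\beta(z)dz$ under $c(x,\cdot,\beta)$ has a density $\Psi_\beta(y,x)$, positive for $y$ in a fixed open set $A\subset E$ and zero elsewhere. For $k\le3$, the derivatives $\partial_\beta^k\log\Psi$ and $\partial_y\partial_\beta^k\log\Psi$ exist and are continuous on $A\times\R^d\times\Theta_\beta$. For all $\bar\beta\in\Theta_\beta$,
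\begin{gather*}
G_k(x,\bar\beta):=\int_A\Big\{\sup_\beta|\partial_\beta^k\Psi_\beta|+\Psi_{\bar\beta}\sup_\beta|\partial_\beta^k\log\Psi_\beta|\Big\}(y,x)\,dy\le R(x)\quad(k=1,2,3),\\
\int_A|\partial_\beta^k\Psi_{\bar\beta}(y,x)-\partial_\beta^k\Psi_{\bar\beta}(y,x')|\,dy\le|x-x'|\{R(x)+R(x')\}\quad(k=0,1).
\end{gather*}
\item[{\bf[A4]}] Under the true parameter, $\liminf_{t\to\infty}|X_t|<\infty$ a.s.
\end{enumerate}
Nothing is assumed about the long-time behaviour at other points of $\Theta$. By Lemma \ref{lem:pi}, $X$ has an invariant measure $\pi$, possibly infinite, which is finite on bounded sets and charges every set of positive Lebesgue measure. It is determined up to a factor by
\begin{equation}\label{ratio}
\int_0^t\one_F(X_u)du\Big/\int_0^t\one_{\B_1}(X_u)du\to\pi(F)/\pi(\B_1)\quad\text{a.s.}\qquad(F\text{ bounded and Borel}).
\end{equation}
The choice of the factor does not affect our statements. Put
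\begin{align*}
u_1(x,\alpha;\bar\alpha)&=-\tfrac12\big\{\tr[S^{-1}(x,\alpha)S(x,\bar\alpha)]+\log\det S(x,\alpha)\big\},\\
u_2(x,\theta;\bar\beta)&=-\tfrac12\{b(x,\beta)-b(x,\bar\beta)\}^\top S^{-1}(x,\alpha)\{b(x,\beta)-b(x,\bar\beta)\},\\
G(x)&=\sum_{k=1}^3\sup_{\theta,\bar\theta}\Big\{|\partial_\alpha^ku_1|+|\partial_\theta^{k-1}\partial_\beta u_2|+|S(x,\bar\alpha)|\,|\partial_\theta^{k-1}\partial_\beta(S^{-1}b)(x,\theta)|^2+G_k(x,\bar\beta)\Big\}.
\end{align*}
The envelope $G$ is a known function, and $G(x)\le R(x)$.

The next two conditions describe tuning choices and place no restriction on the model. Let $\kappa_n\ge1$ satisfy $\kappa_nh_n^\epsilon\to0$ for every $\epsilon>0$.
\begin{enumerate}
\item[{\bf[B1]}] The windows $K_n\subset K$ are Borel subsets of $\R^d$ such that $\one_{K_n}\to\one_K$ pointwise, $K_n\subset\{|x|\le\kappa_n\}$, $\pi(K_n)=O(\kappa_n)$ and $\int_KG\,d\pi<\infty$.
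\item[{\bf[B2]}] The Borel functions $\varphi_n(x,y)\in[0,1]$ tend to $1$ on $K\times A$. For $x\in K_n$, $\varphi_n(x,\cdot)$ has compact support in $A\cap\{\kappa_n^{-1}\le|y|\le\kappa_n\}$. For such $x$, all $\beta$ and $k=1,2,3$, the function $y\mapsto\varphi_n(x,y)\partial_\beta^k\log\Psi_\beta(y,x)$ has supremum norm and Lipschitz constant at most $\kappa_n$.
\end{enumerate}

\begin{rmk}\label{rmk:windows}
Take $\kappa_n=1+\log(1/h_n)$. Each of the following choices satisfies [B1] for large $n$.
\begin{enumerate}
\item[(a)] In every case: $K_n=K$, a fixed bounded set.
\item[(b)] If $\pi(G)<\infty$: $K=\{G>0\}$ and $K_n=\{|x|\le\kappa_n,\ G(x)\ge\kappa_n^{-1}\}$.
\item[(c)] If $\pi(G)<\infty$ and $\pi$ is finite: $K=\R^d$ and $K_n=\B_{\kappa_n}$.
\end{enumerate}
For [B2], take functions $\phi_m\in C_c^\infty(\R^d\times A)$ with $0\le\phi_m\uparrow1$, and put $\varphi_n=\phi_{m_n}$ with $m_n\to\infty$ slowly enough. The admissible speed depends only on $h_n$ and on the known family $\Psi$.
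\end{rmk}

With all functions evaluated at $\theta_0$, let $I(x)=\diag(I_a(x),I_b(x)+I_c(x))$, where
\[
I_a^{(i,j)}(x)=\tfrac12\tr[S^{-1}(\partial_{\alpha_i}S)S^{-1}\partial_{\alpha_j}S],\quad
I_b^{(i,j)}(x)=(\partial_{\beta_i}b)^\top S^{-1}\partial_{\beta_j}b,\quad
I_c^{(i,j)}(x)=\int_A\frac{\partial_{\beta_i}\Psi\,\partial_{\beta_j}\Psi}{\Psi}dy .
\]
These matrices equal $-\partial_\alpha^2u_1$, $-\partial_\beta^2u_2$ and $\int_A(\partial_\beta^2\Psi-\Psi\partial_\beta^2\log\Psi)dy$ at $\theta=\bar\theta=\theta_0$. Hence $|I(x)|\le CG(x)$, and we may define $I=\diag(I_a,I_{b,c}):=\int_KI(x)\pi(dx)$.
\begin{enumerate}
\item[{\bf[A5]}] If $S(x,\alpha)=S(x,\alpha_0)$ for $\pi$-a.e.\ $x\in K$, then $\alpha=\alpha_0$. If $b(x,\beta)=b(x,\beta_0)$ and $\Psi_\beta(\cdot,x)=\Psi_{\beta_0}(\cdot,x)$ for $\pi$-a.e.\ $x\in K$, then $\beta=\beta_0$.
\item[{\bf[A6]}] $I$ is positive definite.
\end{enumerate}

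\section{Quasi-maximum likelihood estimation}\label{sec:est}
\subsection{Recentred adaptive estimator}
Fix $\rho\in(\frac14,\frac12)$ and define the jump filter $\chi(y)=y\min\{1,(2-h^{-\rho}|y|)^+\}$. For a state $x$ and an increment $y$, put
\begin{align*}
\ell^{(1)}(\alpha;x,y)&=-\tfrac12\big\{h^{-1}\chi(y)^\top S^{-1}(x,\alpha)\chi(y)+\log\det S(x,\alpha)\big\},\\
\ell^{(2)}(\theta;x,y)&=b(x,\beta)^\top S^{-1}(x,\alpha)\big\{\chi(y)-\tfrac h2b(x,\beta)\big\}\\
&\quad+\varphi_n(x,y)\log\Psi_\beta(y,x)-h\int_A\varphi_n(x,y')\Psi_\beta(y',x)dy' .
\end{align*}
Products with $\varphi_n$ are zero outside its support. With $w_i=\one_{K_n}(X_{t_{i-1}})$, the adaptive quasi-log likelihood functions are
\[
l_n^{(1)}(\alpha)=\sum_{i=1}^nw_i\,\ell^{(1)}(\alpha;X_{t_{i-1}},\Delta X_i),\qquad
l_n^{(2)}(\beta|\alpha)=\sum_{i=1}^nw_i\,\ell^{(2)}(\theta;X_{t_{i-1}},\Delta X_i).
\]
The compensator of their scores under $\theta$ is $B_n(\theta)=\sum_{i=1}^nw_i\,m(X_{t_{i-1}},\theta)$, where $m=(m^{(1)},m^{(2)})$ and
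\[
m^{(1)}(x,\theta)=\E_x^\theta[\partial_\alpha\ell^{(1)}(\alpha;x,X_h-x)],\qquad
m^{(2)}(x,\theta)=\E_x^\theta[\partial_\beta\ell^{(2)}(\theta;x,X_h-x)].
\]
For a vector $\tl=(\tl^{(1)},\tl^{(2)})\in\R^p\times\R^q$, define $\theta_\tl=(\alpha_\tl,\beta_\tl)$ in two steps, with measurably chosen maximizers:
\begin{align*}
L^{(1)}_\tl(\alpha)&=l_n^{(1)}(\alpha)-\alpha^\top\tl^{(1)},&\alpha_\tl&\in\argmax_{\Theta_\alpha}L_\tl^{(1)},\\
L^{(2)}_\tl(\beta)&=l_n^{(2)}(\beta|\alpha_\tl)-\beta^\top\tl^{(2)},&\beta_\tl&\in\argmax_{\Theta_\beta}L_\tl^{(2)}.
\end{align*}
The choice $\tl=0$ gives the usual adaptive estimator. Start from $\tl_0=0$ and take any statistics $\tl_1,\tl_2,\dots$ such that
\begin{equation}\label{iteration}
|\tl_{j+1}-B_n(\theta_{\tl_j})|\le1 .
\end{equation}
The tolerance means that it suffices to evaluate $m$ numerically with precision $1/n$. We set $\hat\tl=\tl_{\lceil\log n\rceil}$ and $\hat\theta_n=(\hat\alpha_n,\hat\beta_n)=\theta_{\hat\tl}$. Finally, let
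\[
H_n=h\sum_{i=1}^n\one_{\B_1}(X_{t_{i-1}}),\qquad
\hat\Gamma_n=-\diag\big(\partial_\alpha^2l_n^{(1)}(\hat\alpha_n),\,\partial_\beta^2l_n^{(2)}(\hat\beta_n|\hat\alpha_n)\big).
\]

\begin{thm}\label{thm:est}
Assume [A1]--[A6], [B1] and [B2]. Then $H_n\pto\infty$, $\hat\theta_n\pto\theta_0$, and the following hold.
\begin{enumerate}
\item[(i)] $\big(\sqrt{H_n/h_n}\,(\hat\alpha_n-\alpha_0),\ \sqrt{H_n}\,(\hat\beta_n-\beta_0)\big)\dto\mathcal N(0,\pi(\B_1)I^{-1})$.
\item[(ii)] $\hat\Gamma_n$ is positive definite with probability tending to one, and $\hat\Gamma_n^{1/2}(\hat\theta_n-\theta_0)\dto\mathcal N(0,E_{p+q})$.
\item[(iii)] If $\pi$ is a probability measure, then $\big(\sqrt n(\hat\alpha_n-\alpha_0),\sqrt{nh_n}(\hat\beta_n-\beta_0)\big)\dto\mathcal N(0,I^{-1})$.
\end{enumerate}
\end{thm}

\begin{rmk}
We compare this with \citet{NKU}.
\begin{enumerate}
\item[(i)] Conditions [A1]--[A3] are modelled on their regularity conditions. We ask for the bounds on all of $\Theta$, while they impose some of them only at $\theta_0$. We need neither higher derivatives in $x$ nor a bound on the jump density near zero.
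\item[(ii)] Their moment condition implies [A4] by Fatou's lemma. Together with their ergodicity condition and \eqref{ratio}, it shows that $\pi$ can be taken to be their invariant law and that $\pi(G)<\infty$. Choice (c) of Remark \ref{rmk:windows} is then available, and Theorem \ref{thm:est}(iii) gives exactly their limit law for every step satisfying \eqref{sampling}.
\item[(iii)] With choices (b) and (c), $I$ is the integral of $I(x)$ over all of $\R^d$, so the window discards no information in the limit. A fixed bounded window does discard information, and when $\pi(G)=\infty$ some parameters can be estimated faster by other means. We make no optimality claim for null recurrent processes.
\end{enumerate}
\end{rmk}

\subsection{The case in which no recentring is needed}
The function $m$ need not be computed under the following conditions.
\begin{enumerate}
\item[{\bf[A7]}] $S(\cdot,\alpha_0)$ is $C^2$ with derivatives bounded by $R(x)$, and $\int_{|y|\le r}\Psi_{\beta_0}(y,x)dy\le rR(x)$ for all $r>0$.
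\item[{\bf[B3]}] $\rho\ge\frac13$, and $H_nh_n^\delta=O_P(1)$ for some $\delta\in(0,1)$.
\end{enumerate}
Condition [A7] follows from the assumptions of \citet{NKU}. Since $H_n\le nh_n$, their condition $nh_n^{1+\delta}\to0$ implies the second part of [B3].

\begin{col}\label{col:est}
Under [A1]--[A7] and [B1]--[B3], Theorem \ref{thm:est} also holds with $\hat\tl=0$.
\end{col}

\section{Quasi-likelihood ratio test}\label{sec:test}
For $0\le k\le p$ and $0\le l\le q$ with $k+l\ge1$, consider the hypotheses
\[
H_0^{(1)}:\ \alpha^{(1)}=\dots=\alpha^{(k)}=0,\qquad H_0^{(2)}:\ \beta^{(1)}=\dots=\beta^{(l)}=0 .
\]
The null hypothesis $H_0$ is that both hold, and $H_1$ is its negation. Let $\Theta_\alpha^0$ and $\Theta_\beta^0$ be the corresponding subsets of $\Theta_\alpha$ and $\Theta_\beta$, assumed non-empty. Define
\[
\Lambda_n^{(1)}=2\Big\{\max_{\Theta_\alpha}L^{(1)}_{\hat\tl}-\max_{\Theta_\alpha^0}L^{(1)}_{\hat\tl}\Big\},\qquad
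\Lambda_n^{(2)}=2\Big\{\max_{\Theta_\beta}L^{(2)}_{\hat\tl}-\max_{\Theta_\beta^0}L^{(2)}_{\hat\tl}\Big\},\qquad
\Lambda_n=\Lambda_n^{(1)}+\Lambda_n^{(2)} .
\]
Separate statistics for the two blocks were used for ergodic diffusions by \citet{KU}.

\subsection{Asymptotic distribution of the test statistics}
\begin{thm}\label{thm:null}
Assume [A1]--[A6], [B1] and [B2]. Under $H_0$,
\[
\Lambda_n\dto\chi^2_{k+l}.
\]
Moreover, $\Lambda_n^{(1)}\dto\chi_k^2$ under $H_0^{(1)}$ alone, $\Lambda_n^{(2)}\dto\chi_l^2$ under $H_0^{(2)}$ alone, and the two statistics are asymptotically independent under $H_0$.
\end{thm}

\begin{rmk}
Some localization is needed in this generality. For $dX_t=-\beta X_tdt+dW_t$ with $X_0=0$ and $\beta_0=0$, the likelihood ratio statistic of the whole continuous record is $(\int_0^TW\,dW)^2/\int_0^TW^2dt$. For every $T$ this has the squared Dickey--Fuller law, which is not $\chi_1^2$.
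\end{rmk}

\subsection{Consistency of the test}
\begin{thm}\label{thm:alt}
Assume [A1]--[A6], [B1] and [B2]. If $H_0^{(1)}$ is false, then $h_n\Lambda_n^{(1)}/H_n$ converges in probability to a positive constant. If $H_0^{(2)}$ is false, so does $\Lambda_n^{(2)}/H_n$. In particular, $\Lambda_n\pto\infty$ under $H_1$.
\end{thm}
Unlike Theorem 4.2 of \citet{NKU}, this requires neither a unique pseudo-true value in the null set nor a non-singular Hessian away from $\theta_0$.

\begin{col}\label{col:test}
Under [A1]--[A7] and [B1]--[B3], Theorems \ref{thm:null} and \ref{thm:alt} also hold with $\hat\tl=0$.
\end{col}

The next result shows that [A4] cannot be removed by choosing another test.

\begin{prop}\label{prop:nec}
Assume [A1] and [A2]. Let $\theta_1=(\alpha_0,\beta_1)$ have the same jump coefficient, jump intensity and initial law as $\theta_0$, and let $b(\cdot,\beta_1)=b(\cdot,\beta_0)$ outside a bounded set. If tests $\phi_n\in[0,1]$, which may depend on the whole path, satisfy $\E_{\theta_1}\phi_n\to1$, then
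\[
\liminf_{n\to\infty}\E_{\theta_0}\phi_n\ge P_{\theta_0}\big(\lim_{t\to\infty}|X_t|=\infty\big).
\]
\end{prop}

\section{Examples}\label{sec:ex}
In the first two examples $d=1$, and $\mathcal Z$ is a compound Poisson process with intensity $\lambda$ and $\mathcal N(\mu,\sigma^2)$ jumps. The parameters are $\alpha$ and $\beta=(\beta_*,\mu,\lambda,\sigma^2)$, with $\alpha$, $\lambda$ and $\sigma^2$ bounded below by a positive constant. Conditions [A1]--[A3] and [A7] are immediate, and [A5] and [A6] hold whenever $K$ contains an interval.

\smallskip\noindent{\bf A unit root.} Let $dX_t=-\beta_*X_tdt+\alpha dW_t+d\mathcal Z_t$. This is the example of \citet{NKU}, who need $\beta_*>0$. We let $\beta_*$ range over an interval around zero. If $\beta_*=\mu=0$, then $X$ is a centred L\'evy process and [A4] holds. With $K=[-1,1]$, the statistic for this hypothesis tends to $\chi_2^2$ in law, and the test is consistent against all interior points with $\beta_*>0$. Under the null hypothesis the density of $X_t$ is at most $Ct^{-1/2}$, so $H_n=O_P(\sqrt T)$. The explicit statistic therefore has the $\chi^2_2$ limit as soon as $nh_n^{3-\epsilon}\to0$ for some $\epsilon>0$.

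\smallskip\noindent{\bf Heavy tails.} Let $dX_t=-\beta_*X_tdt+\alpha\sqrt{1+X_t^2}\,dW_t+d\mathcal Z_t$, with $2\beta_*+\alpha^2>0$ at the true value. The generator applied to $\log(1+x^2)$ tends to $-(2\beta_*+\alpha^2)$ at infinity. By It\^o's formula, $X$ spends a positive fraction of time in some bounded set, so [A4] holds and $\pi$ is finite. Since $G$ is bounded, choice (c) applies and gives the rates $\sqrt n$ and $\sqrt{nh_n}$ with the full information matrix. The moment condition of \citet{NKU} fails here: for $\mu=0$, $\E X_t^r$ is unbounded for every positive even $r\ge1+2\beta_*/\alpha^2$.

\smallskip\noindent{\bf The role of the dimension.} Let $dX_t=\beta b_*(X_t)dt+\alpha dW_t+d\mathcal Z_t$ in $\R^d$. Here $b_*\ne0$ is Lipschitz with compact support, and $\mathcal Z$ has known intensity and standard normal jumps. For $\beta=0$ the process is recurrent if $d\le2$ and tends to infinity if $d\ge3$. The change of measure in the proof of Proposition \ref{prop:nec} extends this to every $\beta$. For $d\le2$ we thus obtain a consistent $\chi_1^2$ test of $\beta=0$, with $K$ a ball containing the support of $b_*$. For $d\ge3$, no test of asymptotic level below one is consistent.

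\section{Proofs}\label{sec:proof}
\subsection{Proofs for Section \ref{sec:est}}
\subsubsection{Preliminary results on recurrent paths}
We use the following consequence of the lower bounds for Green functions in \citet{Ar}. Suppose a diffusion has bounded drift and a uniformly elliptic Lipschitz diffusion matrix on a ball. Then its transition density with killing at the boundary is bounded away from zero for $t\in[1,2]$ and $x,y$ in any smaller concentric ball. With positive probability, independently of $W$, there is no jump on $[0,2]$. Hence for every $r\ge1$ there is $\epsilon_r>0$ such that
\begin{equation}\label{minor}
P_t(x,dy)\ge\epsilon_r\one_{\B_r}(y)dy\qquad(|x|\le r,\ 1\le t\le2).
\end{equation}
Let $\nu$ be the uniform law on $\B_1$ and $\mathsf s=\epsilon_1\mathrm{Leb}(\B_1)\one_{\B_1}\le1$. Then $P_t\ge\mathsf s\otimes\nu$ for $t\in[1,2]$.

We use the splitting of \citet{Nu} in the retrospective form of \citet{MTY}. Let $\omega_1,\omega_2,\dots$ be uniform on $[0,1]$ and independent of each other and of $\mathcal F_\infty$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the $\omega_k$ with $k\le t$. Let $\varrho(x,y)\in[0,1]$ be a jointly measurable density of $\mathsf s(x)\nu(dy)$ with respect to $P_1(x,dy)$. Call an integer $k\ge1$ a regeneration time if $\omega_k\le\varrho(X_{k-1},X_k)$. Then
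\begin{equation}\label{split}
P(k\text{ is a regeneration time},\ X_k\in dy\mid\mathcal G_{k-1})=\mathsf s(X_{k-1})\nu(dy).
\end{equation}
Write $\sigma_1<\sigma_2<\cdots$ for these times, $\sigma_0=0$, and $\tau_j=\sigma_{j+1}-\sigma_j$. The process $X$ is still strong Markov for $(\mathcal G_t)$, so \eqref{split} gives the following property.
\begin{enumerate}
\item[(R)] Given $\sigma_{j+1}<\infty$, the path and its regeneration times, restarted at $\sigma_{j+1}$, have the law $P_\nu$ that corresponds to $X_0\sim\nu$. They are independent of the $\sigma$-field generated by $\mathcal G_{\sigma_j}$ and $\sigma_{j+1}$.
\end{enumerate}
From now on $\pi$ is normalized as
\[
\pi=\int_0^\infty\mu_t\,dt,\qquad\mu_t=P_\nu(X_t\in\cdot\,,\ t<\sigma_1).
\]

\begin{lemma}\label{lem:pi}
Assume [A1], [A2] and [A4].
\begin{enumerate}
\item[(i)] All $\sigma_j$ are a.s.\ finite, and $\tau_1,\tau_2,\dots$ are i.i.d.
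\item[(ii)] $\pi$ is invariant, is finite on bounded sets, and charges every set of positive Lebesgue measure. For $f\in L^1(\pi)$, $j^{-1}\int_{\sigma_1}^{\sigma_j}f(X_t)dt\to\pi(f)$ a.s. In particular, \eqref{ratio} holds.
\item[(iii)] $h\sum_{i\ge0}\mu_{u+ih}\le C\pi$ for all $u\ge0$ and $h\in(0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $V_{j,r}$ be the number of integers $k\in[\sigma_j,\sigma_{j+1})$ such that $X$ visits $\B_r$ during $[k,k+1)$. Apply \eqref{minor} between the first such visit and time $k+2$, and then apply \eqref{split}. Given the past at the visit, $k+3$ is a regeneration time with probability at least some $c_r>0$. Therefore
\begin{equation}\label{visits}
c_r\,\E V_{j,r}\le\sum_{k\ge0}P(k<\sigma_{j+1}\le k+3)\le3
\end{equation}
for every initial law. On $\{\sigma_j<\infty=\sigma_{j+1}\}$ this forces $|X_t|\to\infty$ a.s., which [A4] excludes. Property (R) now gives (i), and also $P_\nu(\sigma_1<\infty)=1$.

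(ii) For integers $k\ge0$ we have $\mu_kP_1=\mu_{k+1}+\mu_k(\mathsf s)\nu$, and $\sum_k\mu_k(\mathsf s)=P_\nu(\sigma_1<\infty)=1$. Thus $\bar\mu=\sum_k\mu_k$ satisfies $\bar\mu P_1=\bar\mu$. Since $\mu_{k+t}=\mu_kP_t$ for $t<1$, we get $\pi=\int_0^1\bar\mu P_t\,dt$, which is invariant. It is finite on balls by \eqref{visits}. It charges sets of positive Lebesgue measure by \eqref{minor} and $\pi=\pi P_1$. By (R), the integrals of $f(X_t)$ over $[\sigma_j,\sigma_{j+1})$, $j\ge1$, have mean $\pi(f)$ and are i.i.d.\ along the even and along the odd indices. The strong law completes (ii).

(iii) Let $\Delta=h\lceil1/h\rceil\in[1,2]$ and $\bar P=P_\Delta-\mathsf s\otimes\nu\ge0$. Iterating $\pi=\pi\bar P+\pi(\mathsf s)\nu$ gives $\sum_k\nu\bar P^k\le\pi/\pi(\mathsf s)$. The Markov property gives $\mu_{t+u}\le\mu_tP_u$, and in particular $\mu_{(k+1)\Delta}\le\mu_{k\Delta}\bar P+\mu_{k\Delta}(\mathsf s)\nu$. Iterating this from $\mu_0=\nu$, we obtain
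\[
\sum_{k\ge0}\mu_{k\Delta}\le\Big(1+\sum_{k\ge0}\mu_{k\Delta}(\mathsf s)\Big)\sum_{k\ge0}\nu\bar P^k\le(1+\E_\nu V_{0,1})\frac{\pi}{\pi(\mathsf s)}=C\pi .
\]
Here we used that the times $k\Delta$ lie in distinct unit intervals. Finally,
\[
h\sum_{i\ge0}\mu_{u+ih}\le h\sum_{0\le i<\lceil1/h\rceil}\Big(\sum_{k\ge0}\mu_{k\Delta}\Big)P_{u+ih}\le2C\pi.\qedhere
\]
\end{proof}

Define
\[
N=\min\{j:\sigma_j>T\},\qquad N^\circ=\min\{j\ge1:\tau_1+\dots+\tau_j>T\},\qquad v=\E N^\circ .
\]
Since every $\tau_j\ge1$, we have $N\le T+1$, $N^\circ\le T+1$ and $|N-N^\circ|\le\sigma_1$. Also $v\to\infty$. The next fact is a simple case of the results of \citet{Chen}:
\begin{equation}\label{tight}
N/v=O_P(1),\qquad v/N=O_P(1).
\end{equation}
The first bound is Markov's inequality. For the second, $P(N^\circ>kj)\le P(N^\circ>j)^k$ for all integers $j,k\ge1$. Summing over $k$ gives $P(N^\circ\le j)\le j/v$.

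Put $\iota_j=\lceil\sigma_j/h\rceil$, a stopping time of $(\mathcal G_{t_i})_{i\ge0}$, and $\mathcal S_k(f)=h\sum_{i=1}^kf(X_{t_{i-1}})$. Note that $i\le\iota_j$ if and only if $t_{i-1}<\sigma_j$, and that $\iota_{N-1}\le n\le\iota_N$. We write $f_n\rightsquigarrow f$ if $f_n\to f$ in $L^1(\pi)$ and $\sup_{n\ge n_0}|f_n|$ is locally bounded for some $n_0$.

\begin{prop}\label{prop:lln}
If $f_n\rightsquigarrow f$, then for every $s_0>0$
\[
\sup_{s\le s_0}\big|v^{-1}\mathcal S_{\iota_{\lfloor sv\rfloor}}(f_n)-s\pi(f)\big|\pto0,\qquad N^{-1}\mathcal S_n(f_n)\pto\pi(f).
\]
\end{prop}

\begin{proof}
We may assume $f_n\ge0$. The grid points in $[0,\sigma_1)$ contribute $O_P(1)$ to the sums. Take a continuous $g$ with support in some $\B_r$, and let
\[
\varepsilon(h)=\sup_{0\le u<h}\E_\nu\Big|h\sum_{i\ge0:\,u+ih<\sigma_1}g(X_{u+ih})-\int_0^{\sigma_1}g(X_t)dt\Big| .
\]
The Riemann sums converge pathwise, uniformly in $u$, and the error is at most $3\|g\|_\infty V_{0,r}$. So $\varepsilon(h)\to0$ by \eqref{visits}. For $j\ge1$, the position of the grid relative to $\sigma_j$ is a function of $\sigma_j$, which by (R) is independent of the restarted path. Lemma \ref{lem:pi}(iii) then gives
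\[
\E\Big|h\sum_{\sigma_j\le t_i<\sigma_{j+1}}f_n(X_{t_i})-\int_{\sigma_j}^{\sigma_{j+1}}g(X_t)dt\Big|\le C\pi(|f_n-g|)+\varepsilon(h).
\]
Sum over $j<\lfloor sv\rfloor$, use Lemma \ref{lem:pi}(ii), and let $g\to f$ in $L^1(\pi)$. This proves the first claim for each fixed $s$, and monotonicity makes it uniform. The second claim follows from \eqref{tight} and $\iota_{N-1}\le n\le\iota_N$.
\end{proof}

The sequence $N/v$ need not converge in law. The next proposition rests on showing that each of its limit points is independent of the limiting Brownian motion. Asymptotic independence of cycle counts and centred sums is a classical theme \citep{Ke,CF,HL}. We need it for triangular arrays on a grid unrelated to the cycles and for arbitrary cycle lengths, so we give a direct proof.

\begin{prop}\label{prop:clt}
Let $F_n(x,y)$ be vector-valued Borel functions, and abbreviate $F_n=F_n(x,X_h-x)$ under $\E_x$. Suppose that $\E_xF_n=0$, that $\Sigma_n(x):=h^{-1}\E_x[F_nF_n^\top]\rightsquigarrow\Sigma(x)$ with $\pi(\Sigma)$ positive definite, and that
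\begin{equation}\label{lind}
h^{-1}\E_x[|F_n|^2;\,|F_n|>\epsilon\sqrt v]\rightsquigarrow0\qquad\text{for every }\epsilon>0 .
\end{equation}
Then $N^{-1/2}\sum_{i=1}^nF_n(X_{t_{i-1}},\Delta X_i)\dto\mathcal N(0,\pi(\Sigma))$.
\end{prop}

\begin{proof}
By the Cram\'er--Wold device we may take $F_n$ scalar. Put $\varsigma^2=\pi(\Sigma)$. The sums $M_k=\sum_{i\le k}F_n(X_{t_{i-1}},\Delta X_i)$, $k\ge0$, form a $(\mathcal G_{t_k})$-martingale with bracket $\langle M\rangle_k=\mathcal S_k(\Sigma_n)$.

\emph{Step 1: convergence on the cycle clock.} Let $\mathcal W_n(s)=v^{-1/2}M_{\iota_{\lfloor sv\rfloor}}$. By Proposition \ref{prop:lln}, the conditional variances of $v^{-1/2}M$, summed up to the stopping time $\iota_{\lfloor sv\rfloor}$, tend to $\varsigma^2s$ in probability. The corresponding conditional Lindeberg sums tend to zero. These are the two hypotheses of the martingale functional central limit theorem \citep[Theorem 3.2]{He}. Hence $\mathcal W_n$ converges in the Skorokhod space to a Brownian motion $\mathcal W$ with variance $\varsigma^2$.

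Next, $\iota_N\ge n$ is a stopping time, and $\langle M\rangle_{\iota_N}-\langle M\rangle_n\le\langle M\rangle_{\iota_N}-\langle M\rangle_{\iota_{N-1}}=o_P(v)$. Lenglart's inequality gives
\begin{equation}\label{endpoint}
v^{-1/2}M_n=\mathcal W_n(N/v)+o_P(1).
\end{equation}
By \eqref{tight}, every subsequence has a further subsequence along which $(\mathcal W_n,N^\circ/v)\dto(\mathcal W,L)$, with $0<L<\infty$ a.s. If $L$ and $\mathcal W$ are independent, then \eqref{endpoint} yields $M_n/\sqrt N\dto\mathcal W(L)/\sqrt L\sim\mathcal N(0,\varsigma^2)$. This limit does not depend on the subsequence, so it remains only to prove independence.

\emph{Step 2: the influence of one cycle.} Let $\phi$ be bounded and Lipschitz. Put $\Phi=\phi(N^\circ/v)$, $\mathcal H_j=\mathcal G_{h\iota_j}$ and $\Phi_j=\E[\Phi|\mathcal H_j]$. We claim that
\begin{equation}\label{influence}
\E|\Phi_j-\Phi_{j-1}|\le12\Lip(\phi)/v\qquad(j\ge2).
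\end{equation}
Define $N^{(j)}$ in the same way as $N^\circ$, but from the sequence $(\tau_k)_{k\ge1}$ with $\tau_{j-1},\tau_j,\tau_{j+1}$ deleted. Then $N^{(j)}$ has the same law as $N^\circ$, and $N^\circ\le N^{(j)}+3$. Hence
\[
\E|N^\circ-N^{(j)}|=2\E(N^\circ-N^{(j)})^+\le6 .
\]
The variables $\tau_1,\dots,\tau_{j-2}$ are $\mathcal H_{j-1}$-measurable. Since $h\iota_j\le\sigma_{j+1}$, property (R) shows that $(\tau_k)_{k\ge j+2}$ is independent of $\mathcal H_j$. Thus $\phi(N^{(j)}/v)$ has the same conditional expectation given $\mathcal H_j$ as given $\mathcal H_{j-1}$. It follows that $\E|\Phi_j-\Phi_{j-1}|\le2\E|\Phi-\phi(N^{(j)}/v)|$, which proves \eqref{influence}.

\emph{Step 3: independence.} Fix $0<s<t$. Let $\psi$ be a bounded continuous function of finitely many values of a path on $[0,s]$. Let $M'$ be $M$ with its $k$th increment multiplied by the predictable indicator of $\{\langle M\rangle_k\le(\varsigma^2t+1)v\}$. With probability tending to one, $M'=M$ up to $\iota_{\lfloor tv\rfloor}$. Put $\eta_j=v^{-1/2}(M'_{\iota_j}-M'_{\iota_{j-1}})$, and let $j$ range over $\lfloor sv\rfloor<j\le\lfloor tv\rfloor$.

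The $\eta_j$ are $(\mathcal H_j)$-martingale differences with $\E\sum_j\eta_j^2\le\varsigma^2t+1$. Also $\max_j|\eta_j|\pto0$, because $\mathcal W$ is continuous. Conditioning on $\mathcal H_j$ and on $\mathcal H_{j-1}$ gives
\begin{equation}\label{covar}
\E\Big[\Phi\,\psi(\mathcal W_n)\sum_j\eta_j\Big]=\E\Big[\psi(\mathcal W_n)\sum_j\eta_j(\Phi_j-\Phi_{j-1})\Big].
\end{equation}
The last sum is bounded by $\max_j|\eta_j|\sum_j|\Phi_j-\Phi_{j-1}|$, which tends to zero in probability by \eqref{influence}. It is also bounded by $(\sum_j\eta_j^2)^{1/2}(\sum_j|\Phi_j-\Phi_{j-1}|^2)^{1/2}$. The first factor is bounded in $L^2$, and the second in $L^4$ by Burkholder's inequality, so the product is bounded in $L^{4/3}$. The right side of \eqref{covar} therefore tends to zero. The variable on the left side is bounded in $L^2$, and we obtain
\[
\E[\phi(L)\,\psi(\mathcal W)\{\mathcal W(t)-\mathcal W(s)\}]=0 .
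\]
By continuity this holds for $s=0$ too. So $\mathcal W$ is a martingale in its natural filtration enlarged at time zero by $L$, and its quadratic variation is still $\varsigma^2t$. By L\'evy's characterization it is a Brownian motion in that filtration, and hence independent of $L$.
\end{proof}

\subsubsection{Preliminary results on one observation interval}
Put $\gamma=\rho-\frac14\in(0,\frac14)$. We write $O_\kappa(u)$ for a quantity bounded by $C\kappa^Cu$, uniformly in $x\in K_n$ and in the parameters. In particular $R(x)=O_\kappa(1)$. We take $n$ so large that $2h^\rho<\kappa^{-1}$. By [B1] and Proposition \ref{prop:lln},
\begin{equation}\label{negl}
\kappa^Ch^\epsilon\one_{K_n}\rightsquigarrow0,\qquad \kappa^Ch^\epsilon\,\frac hN\sum_{i=1}^nw_i\pto0\qquad\text{for all }C,\epsilon>0 .
\end{equation}
Let $\mathcal C_n$ be the space of Lipschitz functions vanishing outside $\{\kappa^{-1}\le|y|\le\kappa\}$, with norm $\|g\|=\|g\|_\infty+\Lip(g)$. With $Y=\chi(X_h-x)$ and $g\in\mathcal C_n$, define
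\begin{gather*}
e_1(\theta)=h^{-1}\E_x^\theta Y-b(x,\beta),\qquad e_2(\theta)=h^{-1}\E_x^\theta[YY^\top]-S(x,\alpha),\\
e_3(\theta;g)=h^{-1}\E_x^\theta g(X_h-x)-\int_Ag(y)\Psi_\beta(y,x)dy .
\end{gather*}
For two parameter values, put $\delta_h=|\alpha'-\alpha|+\sqrt h\,|\beta'-\beta|$.

\begin{lemma}\label{lem:step}
Assume [A1]--[A3].
\begin{enumerate}
\item[(i)] $|e_1|+|e_2|=O_\kappa(h^\gamma)$, \ $e_3(\theta;g)=O_\kappa(\sqrt h\|g\|)$, \ and $\E_x^\theta|h^{-1/2}\{Y-a(x,\alpha)W_h\}|^4=O_\kappa(h^{4\gamma})$.
\item[(ii)] $\sqrt h\,|e_1(\theta')-e_1(\theta)|+|e_2(\theta')-e_2(\theta)|=O_\kappa(h^\gamma\delta_h)$, \ and $e_3(\theta';g)-e_3(\theta;g)=O_\kappa(\delta_h\|g\|)$.
\item[(iii)] If [A7] holds and $\rho\ge\frac13$, then $e_1(\theta_0)=O_\kappa(\sqrt h)$ and $e_2(\theta_0)=O_\kappa(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: basic estimates.} Give the jump mechanism $(c,f)$ its own parameter $\vartheta\in\Theta_\beta$. Write $P_t^{\theta,\vartheta}$ for the resulting semigroup and $Q_t^\theta$ for the semigroup without jumps. Let $X$ and $X'$ start at $x$, have parameters $(\theta,\vartheta)$ and $(\theta',\vartheta)$, and be driven by the same noise. Let $\tilde X$ and $\tilde X'$ solve the same equations without the jump term. The number $J$ of Poisson points in $[0,h]$ is independent of $W$, and $P(J\ge1)\le Ch$. On $\{J=0\}$ we have $X=\tilde X$ and $X'=\tilde X'$ up to time $h$. The Burkholder, Kunita and Gronwall inequalities give, for $r\ge2$ and $t\le h$,
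\begin{equation}\label{moments}
\|\tilde X_t-x\|_{L^r}\le C\sqrt h(1+|x|),\quad \E|X_t-x|^r\le Ch(1+|x|)^r,\quad \|\tilde X_t'-\tilde X_t\|_{L^r}\le\sqrt h\,\delta_hR(x).
\end{equation}
As $\rho<\frac12$, it follows that
\begin{equation}\label{tail}
P(|\tilde X_t-x|>h^\rho)\le h^rR(x)\qquad\text{for every fixed }r .
\end{equation}

Now condition on the Poisson points, and let $z_1,\dots,z_J$ be their marks. Over an interval without jumps starting at time $u$, Gronwall's inequality bounds the $L^2$ norm of $X'-X$ by $C\|X'_u-X_u\|_{L^2}+\sqrt h\,\delta_h\|R(X_u)\|_{L^2}$. A jump with mark $z$ multiplies both $|X'-X|$ and $1+|X|$ by at most $2\zeta(z)$. By induction, the conditional $L^2$ norm of $X_h'-X_h$ is at most $\sqrt h\,\delta_hR(x)\prod_{j\le J}C\zeta(z_j)^C$. The expectation of the product on $\{J\ge1\}$ is at most $\exp(h\int C\zeta^Cf_\vartheta\,dz)-1\le Ch$. Therefore
\begin{equation}\label{jumpflow}
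\E[|X_h'-X_h|;J\ge1]=O_\kappa(h^{3/2}\delta_h).
\end{equation}

The jump operator $\mathcal J_\vartheta\psi(z)=\int_A\{\psi(z+y)-\psi(z)\}\Psi_\vartheta(y,z)dy$ is bounded on bounded Borel functions, uniformly in $\vartheta$. The Duhamel formulas for a bounded perturbation read
\begin{align}
P_h^{\theta,\vartheta}\psi&=Q_h^\theta\psi+\int_0^hQ^\theta_s\mathcal J_\vartheta P_{h-s}^{\theta,\vartheta}\psi\,ds,\label{duh1}\\
P_h^{\theta,\vartheta'}\psi-P_h^{\theta,\vartheta}\psi&=\int_0^hP_s^{\theta,\vartheta}(\mathcal J_{\vartheta'}-\mathcal J_\vartheta)P_{h-s}^{\theta,\vartheta'}\psi\,ds.\label{duh2}
\end{align}
By [A3], $|(\mathcal J_{\vartheta'}-\mathcal J_\vartheta)\psi(z)|\le|\vartheta'-\vartheta|\,\|\psi\|_\infty R(z)$. Hence
\begin{equation}\label{tv}
|P_h^{\theta,\vartheta'}\psi(x)-P_h^{\theta,\vartheta}\psi(x)|=O_\kappa(h|\vartheta'-\vartheta|\,\|\psi\|_\infty).
\end{equation}

\emph{Step 2: expansions without jumps.} On a convex body, Taylor's formula gives $\|\partial\psi\|_\infty\le C(\epsilon^{-1}\|\psi\|_\infty+\epsilon\|\partial^2\psi\|_\infty)$ for $0<\epsilon\le1$. Apply this to $a(x,\cdot)-a(x',\cdot)$ and to $b(x,\cdot)-b(x',\cdot)$, with $\epsilon=1\wedge|x-x'|^{1/2}$. We get
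\begin{equation}\label{holder}
|\partial_\alpha a(x,\alpha)-\partial_\alpha a(x',\alpha)|+|\partial_\beta b(x,\beta)-\partial_\beta b(x',\beta)|\le|x-x'|^{1/2}\{R(x)+R(x')\}.
\end{equation}
Let $\tilde Y=\chi(\tilde X_h-x)$ and $\tilde Y'=\chi(\tilde X'_h-x)$. Write $a,b,S$ and $a',b',S'$ for the coefficients at $x$ under $\theta$ and $\theta'$. The map $y\mapsto\chi(y)-y$ is $4$-Lipschitz and vanishes for $|y|\le h^\rho$. By \eqref{moments} and \eqref{tail}, replacing $\tilde Y$ by $\tilde X_h-x$ costs $O_\kappa(h^2)$ in $L^4$, and replacing $\tilde Y'-\tilde Y$ by $\tilde X_h'-\tilde X_h$ costs $O_\kappa(h^2\delta_h)$. Freezing the coefficients at $x$ then gives
\begin{gather}
\|\tilde Y-aW_h\|_{L^4}=O_\kappa(h),\quad\E\tilde Y=hb+O_\kappa(h^{3/2}),\quad\E[\tilde Y\tilde Y^\top]=hS+O_\kappa(h^{3/2}),\label{exp1}\\
\|\tilde Y'-\tilde Y-h(b'-b)-(a'-a)W_h\|_{L^2}=O_\kappa(h^{3/4}\delta_h).\label{exp2}
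\end{gather}
To see \eqref{exp2}, note that by \eqref{moments} and \eqref{holder} the $L^2$ error is $O_\kappa(\sqrt h\delta_h+h^{1/4}|\beta'-\beta|)$ in the $dt$ integrand, and $O_\kappa(\sqrt h\delta_h+h^{1/4}|\alpha'-\alpha|)$ in the $dW$ integrand. The matrix $\tilde Y'\tilde Y'^\top-\tilde Y\tilde Y^\top$ is the symmetric part of $(\tilde Y'-\tilde Y)(\tilde Y'+\tilde Y)^\top$. Using \eqref{exp1}, \eqref{exp2} and $\E W_h=0$, we obtain
\begin{equation}\label{exp3}
\E[\tilde Y'\tilde Y'^\top-\tilde Y\tilde Y^\top]=h(S'-S)+O_\kappa(h^{5/4}\delta_h).
\end{equation}

\emph{Step 3: proof of (i).} Since $|Y|\le2h^\rho$, the event $\{J\ge1\}$ contributes $O_\kappa(h^\rho)$ to $e_1$, $O_\kappa(h^{2\rho})$ to $e_2$, and $O_\kappa(h^{4\rho-1})$ to the fourth moment. The event $\{J=0\}$ is covered by \eqref{exp1}.

For $e_3$, take $\|g\|=1$ and put $g_x=g(\cdot-x)$. For $t\le h$,
\begin{equation}\label{supnorm}
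\|P_t^{\theta,\vartheta}g_x-g_x\|_\infty=O_\kappa(\sqrt h).
\end{equation}
At points $|z|\le4\kappa$ this follows from the Lipschitz bound and \eqref{moments}. At points $|z|>4\kappa$ we have $g_x(z)=0$, and reaching the support of $g_x$ requires a displacement of at least $|z|/2$, which has probability at most $Ch$. Next, [A3] gives
\begin{equation}\label{Jlip}
|\mathcal J_\vartheta g_x(z)-\mathcal J_\vartheta g_x(x)|\le|z-x|\{R(x)+R(z)\}.
\end{equation}
The same bound holds for $\mathcal J_{\vartheta'}-\mathcal J_\vartheta$, with an extra factor $|\vartheta'-\vartheta|$. Finally, $Q_h^\theta g_x(x)=O_\kappa(h^2)$ by \eqref{tail}, and $\mathcal J_\vartheta g_x(x)=\int_Ag(y)\Psi_\vartheta(y,x)dy$. Inserting these facts in \eqref{duh1} bounds $e_3$ as claimed.

\emph{Step 4: proof of (ii).} First change $\theta$ to $\theta'$, keeping $\vartheta=\beta$. The functions $\chi$, $\chi\chi^\top$ and $g$ have bounded Lipschitz constants. By \eqref{jumpflow}, the event $\{J\ge1\}$ changes $h^{-1}$ times each expectation by $O_\kappa(\sqrt h\delta_h)$. On $\{J=0\}$ we use \eqref{exp2}, \eqref{exp3} and \eqref{tail}. The total changes in $h^{-1}\E Y$, $h^{-1}\E[YY^\top]$ and $h^{-1}\E g(X_h-x)$ are therefore
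\[
b'-b+O_\kappa(h^{-1/4}\delta_h),\qquad S'-S+O_\kappa(h^{1/4}\delta_h),\qquad O_\kappa(\sqrt h\delta_h).
\]
Then change $\vartheta$ from $\beta$ to $\beta'$, and note that $|\beta'-\beta|\le h^{-1/2}\delta_h$. By \eqref{tv}, the first two quantities change by $O_\kappa(h^{\rho-1/2}\delta_h)$ and $O_\kappa(h^{2\gamma}\delta_h)$. By \eqref{duh2}, \eqref{supnorm} and \eqref{Jlip}, the third changes by
\[
\int_Ag(y)\{\Psi_{\beta'}-\Psi_\beta\}(y,x)dy+O_\kappa(\sqrt h|\beta'-\beta|).
\]
Adding the two changes proves (ii).

\emph{Step 5: proof of (iii).} Under [A7], It\^o's formula improves the last remainder in \eqref{exp1} to $O_\kappa(h^2)$. Suppose $J=1$ and $Y\ne0$. Then either one of the two continuous pieces has a displacement larger than $h^\rho$, or the jump has size at most $4h^\rho$. By \eqref{tail}, [A1], [A7] and $P(J\ge2)\le Ch^2$, we get $P(J\ge1,Y\ne0)=O_\kappa(h^{1+\rho})$. Jumps thus contribute $O_\kappa(h^{2\rho})$ to $e_1$ and $O_\kappa(h^{3\rho})$ to $e_2$, which suffices when $\rho\ge\frac13$.
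\end{proof}

\subsubsection{Compensator, score and Hessian}
Let $D_n=\diag(\sqrt{N/h}\,E_p,\sqrt N E_q)$, and define
\begin{align*}
Z_n&=D_n^{-1}\big\{\big(\partial_\alpha l_n^{(1)}(\alpha_0),\partial_\beta l_n^{(2)}(\beta_0|\alpha_0)\big)-B_n(\theta_0)\big\},\\
U_1(\alpha)&=\int_K\{u_1(x,\alpha;\alpha_0)-u_1(x,\alpha_0;\alpha_0)\}\pi(dx),\\
U_2(\theta)&=\int_K\Big\{u_2(x,\theta;\beta_0)+\int_A\Big(\Psi_{\beta_0}\log\frac{\Psi_\beta}{\Psi_{\beta_0}}-\Psi_\beta+\Psi_{\beta_0}\Big)(y,x)dy\Big\}\pi(dx).
\end{align*}
Since $\int_KGd\pi<\infty$, these integrals are finite and continuous. The derivatives $\partial_\alpha^2U_1$ and $\partial_\theta\partial_\beta U_2$ are continuous and may be taken under the integral sign. In particular, $\partial_\alpha^2U_1(\alpha_0)=-I_a$ and $\partial_\beta^2U_2(\theta_0)=-I_{b,c}$. The integrands are non-positive. By [A5], $U_1$ vanishes only at $\alpha_0$ and $U_2(\alpha_0,\cdot)$ vanishes only at $\beta_0$.

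\begin{prop}\label{prop:main}
Under the assumptions of Theorem \ref{thm:est}, the following hold.
\begin{enumerate}
\item[(i)] There are random variables $r_n\pto0$ such that, for all $\theta,\theta'\in\Theta$,
\[
h|B_n^{(1)}(\theta)|+|B_n^{(2)}(\theta)|\le r_nN,\qquad|D_n^{-1}\{B_n(\theta')-B_n(\theta)\}|\le r_n|D_n(\theta'-\theta)| .
\]
\item[(ii)] $Z_n\dto\mathcal N(0,I)$.
\item[(iii)] $\sup_\alpha|hN^{-1}\partial_\alpha^2l_n^{(1)}-\partial_\alpha^2U_1|+\sup_\theta|N^{-1}\partial_\theta\partial_\beta l_n^{(2)}-\partial_\theta\partial_\beta U_2|\pto0$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Put $g_\beta=\varphi_n(x,\cdot)\partial_\beta\log\Psi_\beta(\cdot,x)$. By [B2], $\|g_\beta\|\le C\kappa$ and $\|g_{\beta'}-g_\beta\|\le C\kappa|\beta'-\beta|$. Since $\partial_{\alpha_j}\log\det S=-\tr[(\partial_{\alpha_j}S^{-1})S]$, we have
\begin{equation}\label{mform}
m^{(1)}_j=-\tfrac12\tr[(\partial_{\alpha_j}S^{-1})e_2(\theta)],\qquad m^{(2)}=h\{(\partial_\beta b)^\top S^{-1}e_1(\theta)+e_3(\theta;g_\beta)\}.
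\end{equation}
Use Lemma \ref{lem:step}, the linearity of $e_3$ in $g$, and $\sqrt h|\theta'-\theta|\le\delta_h$. This gives
\begin{gather*}
|m^{(1)}|+h^{-1}|m^{(2)}|=O_\kappa(h^\gamma),\\
|m^{(1)}(x,\theta')-m^{(1)}(x,\theta)|+h^{-1/2}|m^{(2)}(x,\theta')-m^{(2)}(x,\theta)|=O_\kappa(h^\gamma\delta_h).
\end{gather*}
As $\sqrt{N/h}\,\delta_h\le\sqrt2|D_n(\theta'-\theta)|$, assertion (i) holds with $r_n=C\kappa^Ch^\gamma hN^{-1}\sum_iw_i$. This tends to zero by \eqref{negl}.

(ii) We have $Z_n=N^{-1/2}\sum_iF_n(X_{t_{i-1}},\Delta X_i)$. Here $F_n$ vanishes for $x\notin K_n$, and for $x\in K_n$ it is obtained by centring
\[
\begin{pmatrix}-\frac12h^{-1/2}\big(\chi(y)^\top\partial_{\alpha_j}S^{-1}\chi(y)\big)_{j\le p}\\[2pt](\partial_\beta b)^\top S^{-1}\chi(y)\end{pmatrix}+\begin{pmatrix}0\\ g_{\beta_0}(y)\end{pmatrix}
\]
under $\E_x$, with all coefficients taken at $(x,\theta_0)$. The first vector is $O_\kappa(h^\gamma)$ uniformly in $y$. The second has mean $O_\kappa(h)$. Their supports are disjoint, so their cross-covariance is $O_\kappa(h^{1+\gamma})$.

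By the fourth moment bound in Lemma \ref{lem:step}(i), replacing $Y$ by $aW_h$ changes the covariance of the first vector by $O_\kappa(h^{1+\gamma})$. After this replacement the covariance is $h\diag(I_a(x),I_b(x))$. The bound on $e_3$, applied to $g_{\beta_0}g_{\beta_0}^\top$, handles the second vector. Thus
\[
\Sigma_n(x)=\one_{K_n}(x)\Big\{\diag\Big(I_a(x),\,I_b(x)+\int_Ag_{\beta_0}g_{\beta_0}^\top\Psi_{\beta_0}dy\Big)+O_\kappa(h^\gamma)\Big\}\rightsquigarrow\one_K(x)I(x)
\]
by dominated convergence and \eqref{negl}.

For large $n$ we have $|F_n|\le|g_{\beta_0}|+1$. Hence, for $u\ge2$,
\[
|F_n|^2\one_{\{|F_n|>u\}}\le8(|g_{\beta_0}|^2-u^2/8)^+ .
\]
The right side belongs to $\mathcal C_n$ and has norm $O_\kappa(1)$, uniformly in $u$. So the left side of \eqref{lind} is at most
\[
\one_{K_n}(x)\Big\{8\int_A\big(|\partial_\beta\log\Psi_{\beta_0}|^2-\epsilon^2v/8\big)^+\Psi_{\beta_0}dy+O_\kappa(\sqrt h)\Big\}\rightsquigarrow0 .
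\]
Proposition \ref{prop:clt} now gives (ii).

(iii) Put $Y_i=\chi(\Delta X_i)$, and evaluate all coefficients at $X_{t_{i-1}}$. Let $\bar l_n^{(2)}$ be the part of $l_n^{(2)}$ that does not involve $\Psi$. Entry by entry,
\begin{align*}
\frac hN\partial_\alpha^2l_n^{(1)}&=\frac hN\sum_iw_i\,\partial_\alpha^2u_1(\alpha;\alpha_0)-\frac1{2N}\sum_iw_i\tr\big[\partial_\alpha^2S^{-1}(\alpha)\{Y_iY_i^\top-hS(\alpha_0)\}\big],\\
\frac1N\partial_\theta\partial_\beta\bar l_n^{(2)}&=\frac hN\sum_iw_i\,\partial_\theta\partial_\beta u_2(\theta;\beta_0)+\frac1N\sum_iw_i\,\partial_\theta\partial_\beta(S^{-1}b)(\theta)^\top\{Y_i-hb(\beta_0)\}.
\end{align*}
The first term on each line converges pointwise by Proposition \ref{prop:lln}. Its Lipschitz constant in $\theta$ is at most $CN^{-1}\mathcal S_n(\one_KG)=O_P(1)$, so the convergence is uniform.

In the second terms, centre $Y_iY_i^\top$ and $Y_i$ at their conditional means. By Lemma \ref{lem:step}(i) and \eqref{negl}, this costs $o_P(1)$ uniformly. What remains is $N^{-1}M_n(\theta)$ for a martingale $M(\theta)$. The increments of $M(\theta)$ and of $\partial_\theta M(\theta)$ are $O_\kappa(h^\rho)$, hence at most $1$ for large $n$. Their conditional variances are at most $h\bar G_n(X_{t_{i-1}})$, where $\bar G_n=C\one_{K_n}(G+\kappa^Ch^\gamma)$.

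Stop $M$ at the last $k\le n$ with $\mathcal S_k(\bar G_n)\le uv$. Since $\mathcal S_n(\bar G_n)=O_P(v)$, this changes nothing outside an event whose probability is small when the constant $u$ is large. For a martingale with increments at most $1$, Burkholder's inequality gives $\E|M_n|^r\le C_r(\E\langle M\rangle_n^{r/2}+1)$ \citep[Theorem 2.11]{HH}. Take $r>p+q$. Sobolev's inequality on $\Theta$ gives, for the stopped martingale,
\[
\E\sup_\theta|M_n(\theta)|^r\le C\int_\Theta\E\big[|M_n(\theta)|^r+|\partial_\theta M_n(\theta)|^r\big]d\theta\le C\{(uv)^{r/2}+1\}.
\]
Therefore $\sup_\theta|M_n(\theta)|=O_P(\sqrt v)=o_P(N)$.

It remains to treat the terms involving $\Psi$. The term $hN^{-1}\sum_iw_i\int_A\varphi_n\partial_\beta^2\Psi_\beta\,dy$ is handled like the first terms above. For the other one, let $\psi(x,y)$ be an entry of $\partial_\beta^2\log\Psi_\beta$ for fixed $\beta$, or the function $\sup_\beta|\partial_\beta^3\log\Psi_\beta|$. Put $\psi_n=\one_{K_n}\varphi_n\psi$. We claim that
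\begin{equation}\label{jumplln}
\frac1N\sum_{i=1}^n\psi_n(X_{t_{i-1}},\Delta X_i)\pto\int_K\int_A\psi\,\Psi_{\beta_0}\,dy\,d\pi .
\end{equation}
Let $\psi_n'$ be $\psi_n$ truncated at $\pm\sqrt v$, and let $\psi_n''=|\psi_n-\psi_n'|$. As functions of $y$, each of $\psi_n'$, $|\psi_n'|$ and $\psi_n''$ lies in $\mathcal C_n$ with norm at most $C\kappa$. Apply the bound on $e_3$, dominated convergence and Proposition \ref{prop:lln} to their conditional means. For $\psi_n'$, their sum divided by $N$ tends to the right side of \eqref{jumplln}. For $|\psi_n'|$ the sum is $O_P(v)$, so the conditional variances of $\psi_n'$ add up to $O_P(v^{3/2})$. For $\psi_n''$ the sum is $o_P(v)$. Lenglart's inequality now gives \eqref{jumplln}. The first choice of $\psi$ yields pointwise convergence in $\beta$. The second yields an $O_P(1)$ Lipschitz constant, and hence uniformity.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:est}}
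\begin{proof}
Let $\mathcal T_n=\{\tl:h|\tl^{(1)}|+|\tl^{(2)}|\le r_nN+2\}$. By Proposition \ref{prop:main}(i) and \eqref{iteration}, this set contains every $\tl_j$.

{\bf Consistency.} By Proposition \ref{prop:main}(i) and (ii), $hN^{-1}\partial_\alpha l_n^{(1)}(\alpha_0)$ and $N^{-1}\partial_\beta l_n^{(2)}(\beta_0|\alpha_0)$ tend to zero in probability. Also $\partial_\alpha U_1(\alpha_0)=0$, $\partial_\beta U_2(\theta_0)=0$ and $U_2(\alpha,\beta_0)=0$. Integrating Proposition \ref{prop:main}(iii) twice along segments gives
\begin{equation}\label{unif1}
\sup_{\tl\in\mathcal T_n}\sup_\alpha\big|hN^{-1}\{L_\tl^{(1)}(\alpha)-L_\tl^{(1)}(\alpha_0)\}-U_1(\alpha)\big|\pto0 .
\end{equation}
Hence $\alpha_\tl\pto\alpha_0$ uniformly on $\mathcal T_n$. In the same way, using the continuity of $U_2$,
\begin{equation}\label{unif2}
\sup_{\tl\in\mathcal T_n}\sup_\beta\big|N^{-1}\{L_\tl^{(2)}(\beta)-L_\tl^{(2)}(\beta_0)\}-U_2(\alpha_0,\beta)\big|\pto0 .
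\end{equation}
Therefore $\sup_{\tl\in\mathcal T_n}|\theta_\tl-\theta_0|\pto0$.

{\bf Linearization.} With probability tending to one, all $\theta_\tl$ with $\tl\in\mathcal T_n$ are interior points. Then $\partial_\alpha l_n^{(1)}(\alpha_\tl)=\tl^{(1)}$ and $\partial_\beta l_n^{(2)}(\beta_\tl|\alpha_\tl)=\tl^{(2)}$. Taylor's formula gives
\begin{equation}\label{linear}
C_n(\tl)\,D_n(\theta_\tl-\theta_0)=Z_n-D_n^{-1}\{\tl-B_n(\theta_0)\},
\end{equation}
where
\[
C_n(\tl)=-\frac1N\int_0^1\begin{pmatrix}h\,\partial_\alpha^2l_n^{(1)}&0\\ \sqrt h\,\partial_\alpha\partial_\beta l_n^{(2)}&\partial_\beta^2l_n^{(2)}\end{pmatrix}\big(\theta_0+u(\theta_\tl-\theta_0)\big)du .
\]
By Proposition \ref{prop:main}(iii), $\sup_{\mathcal T_n}|C_n(\tl)-I|\pto0$.

{\bf The iteration.} Put $d_j=|D_n^{-1}\{\tl_j-B_n(\theta_0)\}|$. Proposition \ref{prop:main}(i) and $N\le2T$ give $d_0\le r_n\sqrt{N/h}\le r_n\sqrt{2n}$. Combine \eqref{iteration}, Proposition \ref{prop:main}(i) and \eqref{linear}. With probability tending to one, for all $j$ simultaneously,
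\[
d_{j+1}\le N^{-1/2}+r_n|D_n(\theta_{\tl_j}-\theta_0)|\le N^{-1/2}+Cr_n(|Z_n|+d_j).
\]
When $Cr_n\le e^{-1}$, this yields
\[
d_{\lceil\log n\rceil}\le2(N^{-1/2}+Cr_n|Z_n|)+d_0/n .
\]
The right side tends to zero in probability, so
\begin{equation}\label{tilt}
D_n^{-1}\{\hat\tl-B_n(\theta_0)\}\pto0 .
\end{equation}
By \eqref{linear} and Proposition \ref{prop:main}(ii),
\begin{equation}\label{an}
D_n(\hat\theta_n-\theta_0)=I^{-1}Z_n+o_P(1)\dto\mathcal N(0,I^{-1}).
\end{equation}

{\bf Conclusion.} Proposition \ref{prop:lln} gives $H_n/N\pto\pi(\B_1)$. This proves $H_n\pto\infty$ and (i). Next, $D_n^{-1}\hat\Gamma_nD_n^{-1}\pto I$. Since $D_n$ is scalar on each diagonal block, $\hat\Gamma_n^{1/2}=(I^{1/2}+o_P(1))D_n$, which proves (ii). If $\pi$ is finite, Proposition \ref{prop:lln} with $f_n=1$ gives $T/N\pto\pi(\R^d)$. Rescaling $\pi$ to a probability measure then gives (iii).
\end{proof}

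\subsubsection{Proof of Corollary \ref{col:est}}
\begin{proof}
The only properties of $\hat\tl$ needed above are $\hat\tl\in\mathcal T_n$ and \eqref{tilt}. Clearly $0\in\mathcal T_n$. By \eqref{mform} and Lemma \ref{lem:step}(i) and (iii), $|m^{(1)}|+h^{-1/2}|m^{(2)}|=O_\kappa(h)$ at $\theta_0$. Hence
\[
|D_n^{-1}B_n(\theta_0)|\le\sqrt{Nh^\delta}\cdot C\kappa^Ch^{(1-\delta)/2}\,\frac hN\sum_{i=1}^nw_i .
\]
This tends to zero in probability by [B3], $H_n/N\pto\pi(\B_1)$ and \eqref{negl}. So \eqref{tilt} holds for $\hat\tl=0$.
\end{proof}

\subsection{Proofs for Section \ref{sec:test}}
\subsubsection{Proof of Theorem \ref{thm:null}}
\begin{proof}
Assume $H_0^{(1)}$. Let $\mathcal V\subset\R^p$ be the subspace on which the first $k$ coordinates vanish, so that $\alpha_0\in\mathcal V$. Write $|u|_a^2=u^\top I_au$. With probability tending to one, $\hat\alpha_n$ is a critical point of $L_{\hat\tl}^{(1)}$, and the Hessian of this function is that of $l_n^{(1)}$. By Proposition \ref{prop:main}(iii), any random $\alpha_n\pto\alpha_0$ therefore satisfies
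\begin{equation}\label{quad}
2\{L_{\hat\tl}^{(1)}(\hat\alpha_n)-L_{\hat\tl}^{(1)}(\alpha_n)\}=(1+o_P(1))\,\frac Nh|\alpha_n-\hat\alpha_n|_a^2 .
\end{equation}
Let $\alpha_n^*$ maximize $L_{\hat\tl}^{(1)}$ on $\Theta_\alpha^0$. It is consistent by \eqref{unif1}. Let $\alpha_n^\dagger$ be the $|\cdot|_a$-projection of $\hat\alpha_n$ on $\mathcal V$. It is also consistent, so it lies in $\Theta_\alpha^0$ with probability tending to one. Applying \eqref{quad} to $\alpha_n^*$ bounds $\Lambda_n^{(1)}$ from below, and applying it to $\alpha_n^\dagger$ bounds $\Lambda_n^{(1)}$ from above. Together,
\[
\Lambda_n^{(1)}=(1+o_P(1))\,\mathrm{dist}\big(I_a^{1/2}\sqrt{N/h}\,(\hat\alpha_n-\alpha_0),\ I_a^{1/2}\mathcal V\big)^2 .
\]
By \eqref{an}, this converges in law to the squared distance of a standard normal vector from a subspace of codimension $k$, that is, to $\chi_k^2$.

Under $H_0^{(2)}$, the same argument with \eqref{unif2} expresses $\Lambda_n^{(2)}$ through the distance of $I_{b,c}^{1/2}\sqrt N(\hat\beta_n-\beta_0)$ from a subspace of codimension $l$. The convergence in \eqref{an} is joint and $I$ is block diagonal. So under $H_0$ the two limits are independent, and their sum is $\chi_{k+l}^2$.
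\end{proof}

\subsubsection{Proof of Theorem \ref{thm:alt} and Corollary \ref{col:test}}
\begin{proof}
By \eqref{unif1} and \eqref{unif2},
\[
\frac hN\Lambda_n^{(1)}\pto-2\max_{\Theta_\alpha^0}U_1,\qquad\frac1N\Lambda_n^{(2)}\pto-2\max_{\Theta_\beta^0}U_2(\alpha_0,\cdot).
\]
By compactness and [A5], the first limit is positive if $\alpha_0\notin\Theta_\alpha^0$, and the second is positive if $\beta_0\notin\Theta_\beta^0$. Since $H_n/N\pto\pi(\B_1)$ and $N\pto\infty$, the theorem follows.

The proofs of both theorems use only $\hat\tl\in\mathcal T_n$ and \eqref{tilt}. These were verified for $\hat\tl=0$ in the proof of Corollary \ref{col:est}, which gives Corollary \ref{col:test}.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:nec}}
\begin{proof}
The function $\psi=a^\top S^{-1}\{b(\cdot,\beta_1)-b(\cdot,\beta_0)\}$, with $a$ and $S$ taken at $\alpha_0$, is bounded and has bounded support. For $r\in\mathbb N$, let
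\[
\varsigma_r=\inf\Big\{t:\int_0^t|\psi(X_u)|^2du\ge r\Big\},\qquad
\frac{d\mathbb Q_r}{dP_{\theta_0}}=\exp\Big(\int_0^{\varsigma_r}\psi(X_u)^\top dW_u-\frac12\int_0^{\varsigma_r}|\psi(X_u)|^2du\Big).
\]
By Novikov's criterion, $\mathbb Q_r$ is a probability measure equivalent to $P_{\theta_0}$. By Girsanov's theorem and uniqueness for \eqref{model}, the path stopped at $\varsigma_r$ has the same law under $\mathbb Q_r$ as under $\theta_1$. Hence
\[
\E_{\mathbb Q_r}[1-\phi_n;\varsigma_r=\infty]\le\E_{\theta_1}[1-\phi_n]\to0 .
\]
By equivalence, $\E_{\theta_0}[1-\phi_n;\varsigma_r=\infty]\to0$, so $\liminf_n\E_{\theta_0}\phi_n\ge P_{\theta_0}(\varsigma_r=\infty)$. On $\{|X_t|\to\infty\}$ we have $\varsigma_r=\infty$ for all large $r$. Letting $r\to\infty$ completes the proof.
\end{proof}

\end{document}
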